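\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rosc}{\rho_{\mathrm{osc}}}
\newcommand{\rbil}{\rho_{\mathrm{bil}}}

\title{A closed formula for the worst-case rate of PDHG with long steps\\ under the quadratic error bound of the smoothed gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the worst asymptotic contraction factor $\rho^*$ of the squared distance to the solutions for the primal-dual hybrid gradient method. The problems are finite-dimensional and convex-concave, their bilinear coupling has norm at most $L$, and their $\beta$-smoothed gap has a quadratic error bound with constant $\eta$. The saddle point need not be unique. For step sizes $\tau,\sigma$, we assume that $\gamma=\tau\sigma L^2<4/3$ and that $\lambda=\tau\sigma\beta\eta\le\min(\gamma,1/6)$.

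If $\max(\tau,\sigma)\beta\le 1-5\lambda/2$, we prove that $\rho^*$ is exactly the larger of $1-\lambda$ and $(\gamma-1+\sqrt{\gamma^2-\gamma})^2$, the second term being absent for $\gamma\le1$. Thus no problem of the class is slower than the worst scalar bilinear one. Without this last condition the formula can fail, and we determine $1/(1-\rho^*)$ up to an additive error of $2$. When $\beta\le L/2$ and $\beta\eta\le L^2/8$, we also obtain optimal step sizes in closed form.
\end{abstract}

\section{Introduction}

The primal-dual hybrid gradient method (PDHG) \cite{CP} solves convex-concave saddle point problems with a bilinear coupling. It converges when the normalized product $\gamma$ of its step sizes is smaller than $4/3$, and a bilinear example shows that this threshold is sharp \cite{LY,BUG}. To explain its speed, Fercoq \cite{F23} introduced the quadratic error bound of the smoothed gap and proved that it implies linear convergence for $\gamma<1$.

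In \cite{F24}, the same author searched for quadratic Lyapunov functions by semi-definite programming and obtained numerical rates on the whole range $0<\gamma<4/3$. The curves suggest that the best step size is not the largest one. They come with no formula, and they are only upper bounds: a richer family of Lyapunov functions could give better rates and another best step size.

Sharpness results exist in neighboring settings. Lu and Yang \cite{LuY} showed that their rate under metric subregularity is tight up to a constant factor, for $\gamma\le1/4$. Bilinear problems are analyzed in \cite{AHLL}. Liang, Fadili and Peyr\'e \cite{LFP} obtained local rates by linearization under partial smoothness and nondegeneracy. Recently, Jiang \cite{J} treated semi-definite programs for all $\gamma<4/3$, with a sharp instance-dependent rate under strict complementarity. These works do not give the exact worst case under the error bound of \cite{F23}, where the iteration need not have a linearization at its limit.

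In this paper, we determine how far the rates of \cite{F24} can be improved. We work in the range $\lambda\le\min(\gamma,1/6)$, which for given $\beta$ and step sizes contains all small enough error bound constants.

Firstly, we show that if the smoothing parameter satisfies $\max(\tau,\sigma)\beta\le1-5\lambda/2$, then the bilinear lower bound is the exact worst-case rate for every $\gamma<4/3$. This is the main contribution. It rests on a sum-of-squares identity, combined with the error bound at an auxiliary point that lies between two iterates.

Secondly, we show with a non-quadratic example that such a condition is needed. Whether it holds or not, our lower and upper bounds on the time constant $1/(1-\rho^*)$ differ by at most two iterations.

Finally, for $\beta\le L/2$ and $\varepsilon=\beta\eta/L^2\le1/8$, we compute the best constant step sizes. They satisfy $\gamma=\frac43-\frac{8}{27}\varepsilon+O(\varepsilon^2)$. So the largest steps are indeed not the best, but the margin to keep is only of order $\varepsilon$.

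\section{Notation}

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces, with norm $|\cdot|$. We consider the problem
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\; f(x)+\langle Mx,y\rangle-g(y),
\]
where $f$ and $g$ are proper, lower semicontinuous and convex, and $M$ is linear. We write $z=(x,y)$ and assume that the set $\mathcal Z^*=\mathcal X^*\times\mathcal Y^*$ of saddle points is nonempty. The iterations of PDHG are
\begin{equation}\label{eq:pdhg}
x_{k+1}=\prox_{\tau f}(x_k-\tau M^\top y_k),\qquad
y_{k+1}=\prox_{\sigma g}\big(y_k+\sigma M(2x_{k+1}-x_k)\big).
\end{equation}
This is the algorithm of \cite{F24}, where our $y_k$ is called $\bar y_{k+1}$.

For $\beta>0$, the smoothed gap centered at $z^*\in\mathcal Z^*$ is
\[
G_\beta(z;z^*)=f(x)+g(y)+\sup_{z'}\Big\{\langle Mx,y'\rangle-\langle Mx',y\rangle-f(x')-g(y')-\frac\beta2|z'-z^*|^2\Big\}.
\]
Given $L,\eta>0$, we denote by $\mathcal F$ the class of problems, in all finite dimensions, such that $\|M\|\le L$ and
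\begin{equation}\label{eq:qeb}
G_\beta(z;z^*)\ge\frac\eta2\dist(z,\mathcal Z^*)^2\qquad\forall z,\ \forall z^*\in\mathcal Z^*.
\end{equation}
The worst-case rate is
\[
\rho^*=\sup_{(f,g,M)\in\mathcal F}\ \sup_{z_0}\ \limsup_{k\to\infty}\ \dist(z_k,\mathcal Z^*)^{2/k}.
\]
No Lyapunov function that dominates the squared distance to $\mathcal Z^*$, quadratic or not, can certify a factor smaller than $\rho^*$ on $\mathcal F$.

The results are expressed with
\[
\gamma=\tau\sigma L^2,\qquad \lambda=\tau\sigma\beta\eta,\qquad \nu=\min(\tau,\sigma)\,\eta,
\]
and
\[
\rosc=\begin{cases}0&\text{if }\gamma\le1,\\ \big(\gamma-1+\sqrt{\gamma^2-\gamma}\big)^2&\text{if }\gamma>1,\end{cases}
\qquad\qquad \rbil=\max(1-\lambda,\rosc).
\]
The function $\bar\gamma(r)=(1+r)^2/(1+2r)$ increases strictly from $1$ to $4/3$ on $[0,1]$, and $\rosc\le r^2$ if and only if $\gamma\le\bar\gamma(r)$.

In \cite{F23}, the gap and the distance are defined with the squared norm $|x|^2/\tau+|y|^2/\sigma$. With equal primal and dual smoothing parameters, this becomes our case $\tau=\sigma=1$ after a rescaling. In that convention one should read $\lambda=\beta\eta$ and $\nu=\eta$.

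\section{From the error bound to the worst-case rate}

\begin{proposition}\label{prop:main}
Suppose that $\gamma<4/3$ and $\lambda\le\min(\gamma,1/6)$. Then $\rho^*<1$ and
\begin{equation}\label{eq:main}
\max\Big(\frac1{1-\rbil},\ \frac1\nu+\frac12\Big)\ \le\ \frac1{1-\rho^*}\ \le\ \max\Big(\frac1{1-\rbil},\ \frac1\nu+\frac52\Big).
\end{equation}
In particular, if moreover $\max(\tau,\sigma)\beta\le1-\frac52\lambda$, then
\[
\rho^*=\max(1-\lambda,\rosc).
\]
\end{proposition}

The last claim follows from \eqref{eq:main}, because $\lambda/\nu=\max(\tau,\sigma)\beta$, so that its hypothesis reads $1/\nu+5/2\le1/\lambda$. Conversely, if $\rosc\le1-\lambda$ and $\max(\tau,\sigma)\beta>1-\lambda/2$, then \eqref{eq:main} gives $\rho^*>\rbil$. We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

Figure~1 of \cite{F24} uses $\beta=1$. In the convention of \cite{F23}, this means $\lambda=\nu=\eta$. For $\eta\le\min(\gamma,1/6)$, the best possible curve is then given by $1/(1-\rho^*)=\max\big(1/(1-\rosc),\,1/\eta+c\big)$ with $c=c(\gamma,\eta)\in[\frac12,\frac52]$. Since $1-\rosc\sim\frac92(\frac43-\gamma)$ as $\gamma\to\frac43$, the first term takes over only in a window of width about $2\eta/9$.

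We can now optimize the step sizes on a fixed class $\mathcal F$.

\begin{proposition}\label{prop:opt}
Suppose that $\beta\le L/2$ and $\varepsilon=\beta\eta/L^2\le1/8$, and let
\[
r_\varepsilon=\frac{1-\varepsilon+\sqrt{(1-\varepsilon)(9-\varepsilon)}}4 .
\]
The minimum of $\rho^*$ over all $\tau,\sigma>0$ is $r_\varepsilon^2=1-\frac43\varepsilon+O(\varepsilon^2)$. Every minimizer satisfies
\[
\gamma=\bar\gamma(r_\varepsilon)=\frac43-\frac8{27}\varepsilon+O(\varepsilon^2),
\]
and $\tau=\sigma=\sqrt{\bar\gamma(r_\varepsilon)}/L$ is a minimizer.
\end{proposition}

\begin{proof}
We have $\lambda=\varepsilon\gamma$. By Example~\ref{ex:bil} below, $\rho^*\ge\max(1-\varepsilon\gamma,\rosc)$ for all step sizes. The first term decreases strictly with $\gamma$. The second is zero up to $\gamma=1$ and then increases strictly. Their maximum is thus minimal only where they cross, that is for $\gamma=\bar\gamma(r)$ with $1-r^2=\varepsilon\bar\gamma(r)$. This equation reads $2r^2=(1-\varepsilon)(1+r)$, so $r=r_\varepsilon$.

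For this $\gamma$ and $\tau=\sigma$, we have $\lambda\le1/6$ and $\tau\beta\le1/\sqrt3<7/12\le1-\frac52\lambda$. Proposition~\ref{prop:main} then gives equality. The expansions follow from $r_\varepsilon=1-\frac23\varepsilon+O(\varepsilon^2)$ and $\bar\gamma'(1)=\frac49$.
\end{proof}

\section{Constructing slow instances}\label{sec:lower}

The first example is classical, see for instance \cite{LY}.

\begin{example}\label{ex:bil}
Suppose that $\lambda\le\gamma$. Take $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$ and $\sqrt{\beta\eta}\le M\le L$. Then $G_\beta(z;0)=M^2|z|^2/(2\beta)$, so the problem belongs to $\mathcal F$. The iteration is linear, with characteristic polynomial $\zeta^2-2(1-t)\zeta+1-t$, where $t=\tau\sigma M^2$ can be any number in $[\lambda,\gamma]$. For $t=\lambda\le1$, both roots have squared modulus $1-\lambda$. For $t=\gamma>1$, one root is $-\sqrt{\rosc}$. Hence $\rho^*\ge\rbil$.
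\end{example}

The second example serves to delimit the range of the exact formula. It has $M=0$, so that PDHG is the proximal point method and \eqref{eq:qeb} is quadratic growth; see \cite{LDZ} for upper bounds in that setting. We use convex interpolation \cite{THG} on a circulant Gram matrix, in the spirit of the cycles of \cite{GTD}.

\begin{example}\label{ex:spiral}
Let $r\in(0,1)$ satisfy $\nu r<1-r^2$. We build a problem of $\mathcal F$ with rate $r^2$. Put $\rho=r^2$, $\kappa=1-\rho$, $c=\kappa/(2r)$ and $K(i)=r^{|i|}(1+c|i|)$ for $i\in\mathbb Z$. For $w=re^{\mathrm it}$,
\[
\sum_{j\in\mathbb Z}K(j)e^{\mathrm ijt}=\operatorname{Re}\Big(\frac{1+w}{1-w}+\frac{2cw}{(1-w)^2}\Big)=\frac{\kappa(1-r)^2(1+\cos t)}{|1-w|^4}\ge0 .
\]
Let $K_n(i)=\sum_{l\in\mathbb Z}K(i+ln)$. The eigenvalues of the $n\times n$ circulant matrix $(K_n(i-j))$ are values of the series above. So there is an $n$-periodic sequence $(v_k)$ in $\mathbb R^n$ with $\langle v_i,v_j\rangle=K_n(i-j)$.

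As $c>\nu/2$ and $(1+\rho)c>\kappa$, we can choose $F$ with $\max(\nu/2,\ \rho c,\ \kappa-\rho c)<F<c$. Define
\begin{gather*}
x_k=r^kv_k,\qquad \ell_k(x)=F\rho^k+\langle x_{k-1}-x_k,\,x-x_k\rangle,\\
E_n(i)=F\rho^i-r^i\big(K_n(i)-rK_n(i-1)\big).
\end{gather*}
Expanding the inner products gives
\[
F\rho^j-\ell_k(x_j)=\rho^{k-1}\big(E_n(j-k+1)-E_n(1)\big),\qquad \ell_k(0)=\rho^{k-1}E_n(1).
\]
When $n\to\infty$, $K_n$ tends to $K$ pointwise, and $E_n$ tends to a function $E$ such that
\begin{align*}
E(i)&=(F-c)\rho^i &&(i\ge1),\\
E(-i)&=F\rho^{-i}-\kappa-\kappa ci+\rho c\ \ge\ F+\rho c-\kappa+i\kappa(F/\rho-c)>0&&(i\ge0).
\end{align*}
Thus $E(1)<0$ and $E(i)>E(1)$ for $i\ne1$. The $K_n$ are uniformly bounded, so $E_n(i)\to0$ as $i\to+\infty$ and $E_n(i)\to+\infty$ as $i\to-\infty$, uniformly in $n$. For $n$ large enough, we therefore have $\min_iE_n(i)=E_n(1)<0$, and also $F\ge\frac\nu2K_n(0)$.

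Consider the finite convex function
\[
\phi(x)=\max\Big(\frac\nu2|x|^2,\ \sup_{k\ge1}\ell_k(x)\Big).
\]
It satisfies $\phi(0)=0$ and $\phi(x_k)=\ell_k(x_k)$ for $k\ge1$. Hence $x_{k-1}-x_k\in\partial\phi(x_k)$, that is $x_k=\prox_\phi(x_{k-1})$.

If $\tau\le\sigma$, take $f=\phi/\tau$, $g=\frac\eta2|\cdot|^2$ and $M=0$; otherwise exchange the roles of the two variables. Then $G_\beta(z;0)=f(x)+g(y)\ge\frac\eta2|z|^2$, and PDHG has a trajectory whose squared norm is $K_n(0)\rho^k$.
\end{example}

If $\nu<2$, choose $r$ such that $1/\kappa=1/\nu+1/2$. Then $\nu r<\nu(1-\kappa/2)=\kappa$, and Example~\ref{ex:spiral} gives $1-\rho^*\le(1/\nu+1/2)^{-1}$. This inequality is trivial if $\nu\ge2$. Together with Example~\ref{ex:bil}, it proves the lower bound in \eqref{eq:main}.

\section{The matching upper bound}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Consider a problem of $\mathcal F$. Let $\theta>0$ satisfy
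\begin{equation}\label{eq:theta}
\theta\le\lambda,\qquad\theta\le1-\rosc,\qquad\frac1\theta\ge\frac1\nu+\frac52,
\end{equation}
and let $1-\theta<\rho_1<1$. Then $z_k$ converges to a saddle point $z_\infty$, and the following holds.
\begin{itemize}
\item[(a)] If the saddle point is unique, then $|z_k-z_\infty|^2\le C\rho_1^k|z_0-z_\infty|^2$ for all $k$, where $C$ depends only on $\tau,\sigma,L,\beta,\eta,\theta,\rho_1$.
\item[(b)] If $\theta\le1/6$, then $|z_k-z_\infty|^2=O(\rho_1^k)$, whatever the set of saddle points.
\end{itemize}
\end{proposition}

The upper bound in \eqref{eq:main} follows from (b) with the largest $\theta$ allowed by \eqref{eq:theta}. Note that \eqref{eq:theta} implies $\gamma<4/3$ and $\theta<2/5$. In the rest of this section, $C$ denotes constants that depend only on $\gamma,\lambda,\nu,\theta,\rho_1$.

\subsection{Normalization}

Given any saddle point $z^*$, we can move it to the origin and replace $f$ and $g$ by
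\[
f(x^*+x)-f(x^*)+\langle Mx,y^*\rangle\quad\text{and}\quad g(y^*+y)-g(y^*)-\langle Mx^*,y\rangle .
\]
This preserves the algorithm and the gap. Now $f$, $g$ and their conjugates $f^*$, $g^*$ are nonnegative and vanish at $0$. Taking $y=0$ in \eqref{eq:qeb} and using the Fenchel--Young inequality, we get for all $x$ and $b$
\[
\frac\eta2\dist(x,\mathcal X^*)^2\le f(x)+\sup_{y'}\Big\{\langle Mx,y'\rangle-g(y')-\frac\beta2|y'|^2\Big\}\le f(x)+g^*(b)+\frac{|Mx-b|^2}{2\beta}.
\]
A symmetric inequality follows by taking $x=0$.

We next use $x/\sqrt\tau$ and $y/\sqrt\sigma$ as variables, and keep the same names. The step sizes become $1$, the coupling satisfies $\|M\|^2\le\gamma$, and for all $x,y,a,b$,
\begin{align}
\dist(x,\mathcal X^*)^2&\le\frac2\nu\big(f(x)+g^*(b)\big)+\frac1\lambda|Mx-b|^2,\label{eq:E1}\\
\dist(y,\mathcal Y^*)^2&\le\frac2\nu\big(g(y)+f^*(a)\big)+\frac1\lambda|M^\top y+a|^2.\label{eq:E2}
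\end{align}
The algorithm produces the subgradients
\begin{equation}\label{eq:sub}
\begin{aligned}
a_{k+1}&=x_k-x_{k+1}-M^\top y_k\in\partial f(x_{k+1}),\\
b_{k+1}&=y_k-y_{k+1}+M(2x_{k+1}-x_k)\in\partial g(y_{k+1}).
\end{aligned}
\end{equation}
For $k\ge1$ we have $\langle a_k,x_k\rangle=f(x_k)+f^*(a_k)\ge0$ and $\langle b_k,y_k\rangle=g(y_k)+g^*(b_k)\ge0$. The proximal operators are nonexpansive and fix $0$, so
\begin{equation}\label{eq:lip}
|z_{k+1}|+|a_{k+1}|+|b_{k+1}|\le C|z_k|.
\end{equation}

\subsection{Linear convergence at some rate}

We shall use twice an elementary fact on nonnegative sequences. For $A>1$,
\begin{equation}\label{eq:tail}
\sum_{k\ge j}t_k\le At_j\quad\forall j\ge j_0\qquad\Longrightarrow\qquad t_j\le A(1-1/A)^{j-j_0}\,t_{j_0}\quad\forall j\ge j_0 .
\end{equation}
Indeed, each tail is at most $1-1/A$ times the previous one. The next lemma is a variant of the known convergence proofs for $\gamma<4/3$ \cite{LY,BUG}.

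\begin{lemma}\label{lem:rough}
The iterates converge to some $z_\infty\in\mathcal Z^*$, and there is $q<1$ such that $|z_k-z_\infty|\le Cq^{k-j}|z_j-z_\infty|$ for all $k\ge j$.
\end{lemma}

\begin{proof}
Put the origin at any saddle point. The form $Q(w,y)=\frac13|w|^2-\langle Mw,y\rangle+|y|^2$ is positive definite because $\gamma<4/3$. Let $d_k=x_{k+1}-x_k$ and $V_k=|z_k|^2-2\langle Mx_k,y_k\rangle+\frac12|d_k|^2$. Substituting \eqref{eq:sub} and expanding, we find
\begin{align*}
V_0&=Q(2x_0-x_1,y_0)+\tfrac16|x_0-2x_1|^2+\tfrac12|x_1|^2+\langle a_1,x_1\rangle,\\
V_0-V_1&=Q(2d_0-d_1,y_1-y_0)+\tfrac16|d_0+d_1|^2+\langle a_2-a_1,d_1\rangle+2\langle a_1,x_1\rangle+2\langle b_1,y_1\rangle .
\end{align*}
All the terms on the right are nonnegative, by monotonicity of $\partial f$ and $\partial g$. Hence $|z_0|^2/C\le V_0\le C|z_0|^2$ and
\[
|z_1-z_0|^2+\langle a_1,x_1\rangle+\langle b_1,y_1\rangle\le C(V_0-V_1).
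\]
Moreover $Mx_1-b_1=y_1-y_0-Md_0$ and $M^\top y_1+a_1=M^\top(y_1-y_0)-d_0$. So \eqref{eq:E1} at $(x_1,b_1)$ and \eqref{eq:E2} at $(y_1,a_1)$ give $\dist(z_1,\mathcal Z^*)^2\le C(V_0-V_1)$. The same bounds hold at every iteration.

Now choose the projection of $z_j$ onto $\mathcal Z^*$ as the origin. We obtain
\[
\sum_{k\ge j}\dist(z_k,\mathcal Z^*)^2\le C\dist(z_j,\mathcal Z^*)^2,\qquad\sup_{k\ge j}|z_k-z_j|\le C\dist(z_j,\mathcal Z^*).
\]
By \eqref{eq:tail}, the first bound gives $\dist(z_k,\mathcal Z^*)\le Cq^{k-j}\dist(z_j,\mathcal Z^*)$. The second then shows that $(z_k)$ is a Cauchy sequence and that $|z_k-z_\infty|\le C\dist(z_k,\mathcal Z^*)$.
\end{proof}

From now on, the origin is $z_\infty$.

\subsection{A sum-of-squares identity}

We add up inequalities along the trajectory with geometric weights, as is done with integral quadratic constraints \cite{LRP}. Let $r\in[3/4,1]$, $\rho=r^2$ and $\kappa=1-\rho$. Let $\ell^2_\rho$ be the Hilbert space of vector-valued sequences indexed by $\mathbb Z$, with
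\[
(\xi,\xi')=\sum_k\rho^{-k}\langle\xi_k,\xi'_k\rangle,\qquad\|\xi\|^2=(\xi,\xi).
\]
The shift $(S\xi)_k=\xi_{k+1}$ satisfies $S^*S=SS^*=\rho$ and commutes with $M$. We set
\[
\omega=2r(1+r),\qquad D=S+S^*-2\rho,\qquad W=S+S^*+2r=D+\omega,\qquad J=\frac{S+r}{1+r}.
\]
These operators commute, $D$ and $W$ are self-adjoint, and
\begin{equation}\label{eq:ops}
(1-S^*)(1-S)=\kappa-D,\qquad(\rho-S)(\rho-S^*)=\rho(\kappa-D),\qquad J^*J=\frac{r}{(1+r)^2}W.
\end{equation}
They are chosen to fit Example~\ref{ex:bil}. As difference operators, $D$ annihilates the trajectories obtained for $t=\kappa$, and $J$ annihilates the oscillation $(-r)^k$.

\begin{lemma}\label{lem:sos}
Let $z=(x,y)$, $a$ and $b$ be sequences of $\ell^2_\rho$ such that
\begin{equation}\label{eq:lin}
Sa=(1-S)x-M^\top y,\qquad Sb=(1-S)y+(2S-1)Mx.
\end{equation}
Put $\alpha=1+3r+r^2$, $\alpha'=1+r-r^2$ and
\begin{gather*}
e=SMx-\rho b,\qquad e'=M^\top y+Sa,\qquad u=Dx,\qquad s=Dy-\Big(1-\frac S{1+r}\Big)Mu,\\
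\mathcal E=\frac1\rho(e,We)+(e',We')-\kappa(z,Wz)+2\big(a,(\rho\omega-\alpha D)x\big)+2\big(b,(\rho\omega-\alpha'D)y\big).
\end{gather*}
Then
\[
\rho\,\mathcal E=-(1+r)\|s\|^2-\frac{(1+2r)^2}{1+r}\Big(\bar\gamma(r)\|u\|^2-\|Mu\|^2\Big).
\]
\end{lemma}

\begin{proof}
Applying $S^*$ to \eqref{eq:lin} gives
\[
\rho a=(S^*-\rho)x-S^*M^\top y,\qquad\rho b=(S^*-\rho)y+SMx-Mu.
\]
Hence $e=(\rho-S^*)y+Mu$, while $e'=(1-S)x$. The self-adjoint part of $S^*-\rho$ is $D/2$. With \eqref{eq:ops}, we get
\begin{align*}
(e,We)&=\rho\big(y,(\kappa-D)Wy\big)+2\big((\rho-S)Mu,Wy\big)+(Mu,WMu),\\
\rho(e',We')&=\rho\big(x,(\kappa-D)Wx\big),\\
2\rho\big(a,(\rho\omega-\alpha D)x\big)&=\big(x,D(\rho\omega-\alpha D)x\big)-2\big(SMx,(\rho\omega-\alpha D)y\big),\\
2\rho\big(b,(\rho\omega-\alpha'D)y\big)&=\big(y,D(\rho\omega-\alpha'D)y\big)+2\big(SMx-Mu,(\rho\omega-\alpha'D)y\big).
\end{align*}
We add these lines and subtract $\kappa\rho(z,Wz)$. We have $W=D+\omega$, $\alpha-\alpha'=\omega$, $\rho+\alpha=(1+r)(1+2r)$ and $\rho+\alpha'=1+r$, so what remains is
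\[
\rho\,\mathcal E=-(1+r)(1+2r)\|u\|^2-(1+r)\|Dy\|^2+2\big((1+r-S)Mu,Dy\big)+(Mu,WMu).
\]
The result follows by completing the square in $Dy$, because
\[
\frac{(1+r-S^*)(1+r-S)}{1+r}+W=1+3r+\frac{r^2}{1+r}=\frac{(1+2r)^2}{1+r}.\qedhere
\]
\end{proof}

\subsection{The error bound at an auxiliary point}

We now let $x,y,a,b$ be the sequences produced by PDHG for $k\ge1$, extended by $0$ for $k\le0$. The symbol $|z_0|$ keeps denoting the norm of the true initial point. We define $e,e',u,s$ and $\mathcal E$ by the formulas of Lemma~\ref{lem:sos}. A hat denotes the action of $J$, so that
\[
\hat z_k=\frac{z_{k+1}+rz_k}{1+r}.
\]

\begin{lemma}\label{lem:energy}
Suppose that $1-\theta\le\rho\le1$ and $z\in\ell^2_\rho$. Then
\begin{equation}\label{eq:energy}
\theta\sum_k\rho^{-k}\dist(\hat z_k,\mathcal Z^*)^2+\frac{\|s\|^2}{r(1+r)}+(\bar\gamma(r)-\gamma)\|u\|^2\le\kappa\|\hat z\|^2+C|z_0|^2,
\end{equation}
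and
\begin{equation}\label{eq:coercive}
\|z\|^2\le C\big(\|\hat z\|^2+\|u\|^2+|z_0|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $a$ and $b$ belong to $\ell^2_\rho$. The inclusions $a_k\in\partial f(x_k)$ and $b_k\in\partial g(y_k)$ hold for all $k\in\mathbb Z$. Put
\begin{gather*}
\Gamma=(a,x)+(b,y)=\sum_k\rho^{-k}\big(f(x_k)+f^*(a_k)+g(y_k)+g^*(b_k)\big),\\
R=\frac1\rho\|Je\|^2+\|Je'\|^2,\qquad B=3r^2-r-1.
\end{gather*}
Since $r\le(1+\rho)/2$ and $\kappa\le\theta$, we have $B\ge1-\frac52\kappa\ge\theta/\nu$ by \eqref{eq:theta}.

By monotonicity, $(a,(\kappa-D)x)=((1-S)a,(1-S)x)\ge0$, and likewise $(b,(\kappa-D)y)\ge0$. We also have $0\le\alpha'\le\alpha$ and $\rho\omega-\alpha\kappa=(1+r)^2B$. So the last two terms of $\mathcal E$ add up to at least $2(1+r)^2B\Gamma$, and \eqref{eq:ops} gives
\begin{equation}\label{eq:step1}
R+2rB\Gamma-\kappa\|\hat z\|^2\le\frac r{(1+r)^2}\,\mathcal E .
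\end{equation}

The relations \eqref{eq:lin} hold at every index except $k=0$. They hold everywhere after a modification of $a_1$ and $b_1$ of size at most $C|z_0|$. This affects a bounded number of terms of $\mathcal E$, each of size at most $C|z_0|^2$ by \eqref{eq:lip}. We have $\gamma\le\bar\gamma(r)$ because $\rosc\le\rho$, and $(1+2r)^2\ge r(1+r)^3$ because $r\le1$. Lemma~\ref{lem:sos} thus yields
\begin{equation}\label{eq:step2}
\frac r{(1+r)^2}\,\mathcal E\le-\frac{\|s\|^2}{r(1+r)}-(\bar\gamma(r)-\gamma)\|u\|^2+C|z_0|^2 .
\end{equation}

Next, we apply \eqref{eq:E1} at $(\hat x_{k+1},\rho\hat b_k)$ with weight $\rho^{-k-1}$, and \eqref{eq:E2} at $(\hat y_k,\hat a_{k+1})$ with weight $\rho^{-k}$. The residuals are $(Je)_k$ and $(Je')_k$. By convexity, $g^*(\rho\hat b_k)\le\rho g^*(\hat b_k)$. Moreover, for a nonnegative convex function $\psi$,
\[
\sum_k\rho^{-k}\psi(\hat\xi_k)\le\frac{\rho+r}{1+r}\sum_k\rho^{-k}\psi(\xi_k)=r\sum_k\rho^{-k}\psi(\xi_k).
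\]
Summing over $k$, and using $\rho\le1$ for the terms in $f^*$, we obtain
\[
\theta\sum_k\rho^{-k}\dist(\hat z_k,\mathcal Z^*)^2\le\frac{2r\theta}\nu\Gamma+\frac\theta\lambda R\le2rB\Gamma+R.
\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:energy}.

For \eqref{eq:coercive}, dividing the polynomial $SD=S^2-2\rho S+\rho$ by $S+r$ gives
\[
2\rho(1+r)\,x=Su-(1+r)(S-2\rho-r)\hat x ,
\]
which bounds $\|x\|$. For $k\ge1$, we have $rb_{k+1}=(1+r)(\hat y_k-y_{k+1})+rM(2x_{k+1}-x_k)$. So $\langle b_{k+1},y_{k+1}\rangle\ge0$ implies $|y_{k+1}|\le|\hat y_k|+|M(2x_{k+1}-x_k)|$, which bounds $\|y\|$.
\end{proof}

\subsection{Problems with several saddle points}

Inequality \eqref{eq:energy} has the distance to $\mathcal Z^*$ on the left and the distance to the limit on the right. Fej\'er monotone sequences reach their limit along normal directions \cite{BKW}, which suggests that the two distances are asymptotically equal. Here the argument leaves an extra term in the dual variable. We show that the square $\|s\|^2$ controls it. Let
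\[
h=\frac1{1+r},\qquad H=\frac{1+hS}\rho .
\]

\begin{lemma}\label{lem:normal}
There is a sequence $\delta_k\to0$, which depends on the problem and the trajectory but not on $r\in[3/4,1]$, such that for all $k\ge2$,
\[
|\hat z_k|^2\le\dist(\hat z_k,\mathcal Z^*)^2+|(Hs)_k|^2+\delta_k|z_{k-1}|^2 .
\]
\end{lemma}

\begin{proof}
Let $t_k=|z_{k-1}|$. If $t_k=0$, all later iterates vanish, and the claim follows from \eqref{eq:lip}. So we assume $t_k>0$ for all $k\ge2$.

Let $N_x$ and $N_y$ be the normal cones to $\mathcal X^*$ and $\mathcal Y^*$ at $0$. The set $\mathcal Z^*$ is contained in the polar cone of $N_x\times N_y$, so Moreau's decomposition gives
\begin{equation}\label{eq:moreau}
|\hat z_k|^2\le\dist(\hat z_k,\mathcal Z^*)^2+\dist(\hat x_k,N_x)^2+\dist(\hat y_k,N_y)^2 .
\end{equation}

Put $m=-Mx$. If $x'\in\mathcal X^*$ and $y'\in\mathcal Y^*$, then $(x',0)$ and $(0,y')$ are saddle points and $f(x')=g(y')=0$. Therefore
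\[
\langle M^\top y_k,x'\rangle\le g(y_k),\quad\langle a_k,x'\rangle\le f^*(a_k),\quad\langle m_k,y'\rangle\le f(x_k),\quad\langle b_k,y'\rangle\le g^*(b_k).
\]
By \eqref{eq:lip}, the vectors $M^\top y_k$, $a_k$, $m_k$, $b_k$ have norm at most $Ct_k$, and the right-hand sides are at most $Ct_k^2$. After division by $t_k\to0$, these vectors are bounded and all their cluster points lie in the corresponding normal cone. As the dimension is finite, $M^\top y_k$ and $a_k$ are at distance $o(t_k)$ from $N_x$, and $m_k$ and $b_k$ are at distance $o(t_k)$ from $N_y$.

The distance to a convex cone is sublinear, and $\sum_{j\ge k}t_j\le Ct_k$ by Lemma~\ref{lem:rough}. Hence the same $o(t_k)$ estimates hold, uniformly, for series in these vectors with indices $j\ge k$ and coefficients in $[0,C]$. Since $x_k=\sum_{j\ge k}(a_{j+1}+M^\top y_j)$, we get $\dist(\hat x_k,N_x)=o(t_k)$.

For the dual variable, at indices $k\ge2$, \eqref{eq:sub} and $s=D(y+m-hSm)$ give
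\[
(1-S)\hat y=(2S-1)\hat m+SJb,\qquad(1-S)s=(\rho-2\rho S+S^2)(\hat m+b).
\]
As $J=1-h+hS$, it follows that
\[
(1-S)(\hat y+Hs)=\Big(hS+\big(\tfrac1\rho-2h\big)S^2+\tfrac h\rho S^3\Big)\hat m+\Big(1-S+\big(\tfrac1\rho-h\big)S^2+\tfrac h\rho S^3\Big)b .
\]
We sum this identity from $k$ to infinity. Then $(\hat y+Hs)_k$ is a series in $\hat m_{k+j}$ and $b_{k+j}$, $j\ge0$, whose coefficients are the partial sums of the coefficients of the two polynomials. These partial sums are
\[
0,\ h,\ \tfrac1\rho-h,\ p,\ p,\dots\qquad\text{and}\qquad1,\ 0,\ \tfrac1\rho-h,\ p,\ p,\dots,\qquad\text{where }p=\tfrac1\rho-h+\tfrac h\rho .
\]
They are nonnegative and bounded, so $\dist(\hat y_k,N_y)\le|(Hs)_k|+o(t_k)$. As $|(Hs)_k|\le Ct_k$, the claim follows from \eqref{eq:moreau}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\rho\in[\rho_1,1]$ be such that $\sum_{k\ge0}\rho^{-k}|z_k|^2<\infty$. Since $\rho_1>1-\theta\ge\rosc$, the numbers $\theta-\kappa$ and $\bar\gamma(r)-\gamma$ are bounded below by a positive constant that does not depend on $\rho$.

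In case (a), $\dist(\hat z_k,\mathcal Z^*)=|\hat z_k|$. So \eqref{eq:energy} and \eqref{eq:coercive} give $\|z\|^2\le C|z_0|^2$.

In case (b), $\rho\ge5/6$, so $r^3\ge3/4$. Using $\|S\|=r$, we get
\[
\theta\,r(1+r)\|H\|^2\le\frac16\cdot\frac{(1+2r)^2}{r^3(1+r)}\le\frac16\cdot\frac43\cdot\frac92=1 .
\]
We sum Lemma~\ref{lem:normal} with weights $\theta\rho^{-k}$, bound the terms with $k\le1$ by $C|z_0|^2$, and use \eqref{eq:energy}. The term $\theta\|Hs\|^2$ is absorbed, and we obtain
\[
(\theta-\kappa)\|\hat z\|^2+(\bar\gamma(r)-\gamma)\|u\|^2\le\Big(\sup_{k\ge2}|\delta_k|\Big)\|z\|^2+C|z_0|^2 .
\]
Restarting the algorithm at $z_j$ replaces $\delta_k$ by $\delta_{j+k}$. For all $j$ beyond some $j_0$ that does not depend on $\rho$, the supremum is small enough for \eqref{eq:coercive} to give again $\|z\|^2\le C|z_0|^2$ for the restarted sequence.

In both cases, with $j_0=0$ in case (a), we have found $A>1$ with the following property. For every $\rho\in[\rho_1,1]$ for which the series converges,
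\begin{equation}\label{eq:final}
\sum_{k\ge j}\rho^{-k}|z_k|^2\le A\rho^{-j}|z_j|^2\qquad\forall j\ge j_0 .
\end{equation}
By \eqref{eq:tail}, $\rho^{-k}|z_k|^2=O((1-1/A)^k)$. So the series also converges when $\rho$ is replaced by $\max\big(\rho_1,(1-\frac1{2A})\rho\big)$. It converges for $\rho=1$ by Lemma~\ref{lem:rough}, and finitely many such replacements lead to $\rho=\rho_1$. Then \eqref{eq:final} gives $|z_k|^2\le A\rho_1^{k-j_0}|z_{j_0}|^2$ for $k\ge j_0$. Going back to the original variables only changes the constant. \qed

\section{Conclusion}

We have located the limit of any Lyapunov analysis of PDHG under the quadratic error bound of the smoothed gap, for $\gamma<4/3$ and $\lambda\le\min(\gamma,1/6)$. When $\max(\tau,\sigma)\beta\le1-5\lambda/2$, this limit is exactly the bilinear rate. Otherwise its time constant is known to within two iterations. Both examples have a unique saddle point, so by Proposition~\ref{prop:upper}(a), the bounds \eqref{eq:main} hold on that subclass for all $\lambda\le\min(\gamma,1)$.

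The proof indicates which auxiliary point to add to a computer-aided search such as that of \cite{F24}, namely $(z_{k+1}+\sqrt\rho\,z_k)/(1+\sqrt\rho)$. Two questions remain. We have not determined the exact value of $\rho^*$ when $1/(1-\rbil)<1/\nu+5/2$. Also, with several saddle points, our constant in front of $\rho_1^k$ depends on the trajectory, and we do not know whether it can be made uniform.

\end{document}
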